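\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\theoremstyle{definition}
\newtheorem{myremark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\E}{\mathbb E}
\newcommand{\wT}{\widetilde\Theta}
\newcommand{\wR}{\widetilde{\mathcal R}}

\begin{document}

\title{Generalization of the Correlated Logistic Model:\\
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we examine the generalization bound that Li, Xie, You, Bian and Tao state for the correlated logistic model (CorrLog), which does not involve the number of labels $m$. That bound is false, so it has no proof at full strength. For any sample size, margin and $\ell_2$ weights, and with zero or small $\ell_1$ weight, CorrLog with enough labels can have empirical error $0$ and generalization error arbitrarily close to $1$. We give a short proof of a corrected theorem under the original hypotheses, in which the constants $32$ and $64$ become $4m^2$ and $8m^2$. The same proof yields the published inequality for $m\le3$, and a bound free of $m$ for the Hamming loss when the correlation penalty is scaled with $m$. A second example shows that the order $m^2$ is optimal for the stability and for the expected generalization gap.
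\end{abstract}

\section{Introduction}
In multilabel classification (MLC), an instance carries $m$ binary labels that are to be predicted together. CorrLog \cite{bian,li} couples $m$ logistic regressions through pairwise terms and fits them by regularized maximum pseudo likelihood estimation (MPLE). A generalization bound free of $m$ was announced for it in \cite{bian}, and the elastic net version is the main theorem of \cite{li}. Let $n$ be the sample size, $\gamma$ the margin, and $\lambda=\min(\lambda_1,\lambda_2)$ the smaller regularization weight. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:B}
B(K)=\frac{K}{\gamma n}+\left(\frac{2K}{\gamma}+1\right)\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
Theorem 3 of \cite{li} asserts that, for every data distribution, the generalization error and the empirical error of the learned model satisfy
\begin{equation}\label{eq:claim}
\mathcal R(\wT)\le\wR(\wT)+B(32/\lambda)\qquad\text{with probability at least }1-\delta .
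\end{equation}
\textbf{This assertion is false.} We disprove it, and prove a corrected statement in its place. Two lines of earlier work are relevant.

\begin{itemize}
\item \textit{By algorithmic stability:}
Bousquet and Elisseeff \cite{be} derived bounds of the form (\ref{eq:B}) from uniform stability and McDiarmid's inequality \cite{mcd}. Shalev-Shwartz et al.\ \cite{ssss} obtained the stability of strongly convex minimization by comparing two samples that differ in one example. Our upper bound is an application of these two arguments, both of which are written out below. The closest result in structured prediction is that of Mustafa et al.\ \cite{mustafa}, for regularized minimization of a margin loss. Their stability constant is proportional to the squared norm of the joint feature map, which for the features of CorrLog can be $m(m+1)/2$.

\item \textit{By complexity of the hypothesis class:}
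Taskar et al.\ \cite{taskar} and Cortes et al.\ \cite{cortes} gave structured margin bounds in which the required margin grows with the loss of the competing output. We borrow this type of loss in Corollary \ref{cor:ham}. For kernel-based MLC, Wu and Zhu \cite{wu} obtained a Hamming loss bound free of $m$, together with subset loss bounds that grow with $m$.
\end{itemize}

\subsection{The Gap in the Published Proof}
The analysis in \cite{li} measures the change of the parameters by a sum of $N=m(m+1)/2$ nonnegative numbers $d_\nu$. The proof of its Theorem 1 then uses $\sum_\nu d_\nu^2\ge\frac12(\sum_\nu d_\nu)^2$, which is inequality (32) of the arXiv version. Equal $d_\nu>0$ violate this for every $m\ge2$, and the valid constant is $1/N$. With that constant, the argument of \cite{li} gives $8m(m+1)$ instead of $32$ in (\ref{eq:claim}). We are not aware of an earlier correction or counterexample.

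\subsection{Motivation and Organization}
A faulty step leaves open whether (\ref{eq:claim}) can be proved in another way, and what should replace it if not. Our results are: 1) the bound holds with $4m^2$ in place of $32$, and holds as published for $m\le3$; 2) the published bound fails, for suitable parameters, at every $m\ge33$, and no other absolute constant repairs it; 3) the resulting bounds on the stability and on the expected gap are optimal up to an absolute factor.

The proof of 1) is shorter than the repaired argument of \cite{li}, which needs an auxiliary leave-one-out model, three lemmas and two stability theorems. We write both the training loss and the margin through one family of linear forms, and stay in the Euclidean norm defined by the regularizer. A single stability estimate then suffices, with no conversion between norms.

Table \ref{tab:notation} lists the notation. Section II recalls the model, Section III proves the corrected bound, and Section IV gives the two examples behind 2) and 3).

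\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Main notation.}\label{tab:notation}
\centering
\begin{tabular}{c||l}
\hline\hline
Notation & Description\\\hline
$\mathcal D$, $\mathcal D^k$ & a sample of size $n$, and the same sample with its $k$-th example replaced\\
$F$, $F^k$ & the regularized objectives on $\mathcal D$ and $\mathcal D^k$\\
$\wT$, $\wT^k$ & their minimizers\\
$g_S$ & the drop in score when the labels in $S$ are flipped\\
$L$, $\ell$ & the negative log pseudo likelihood and the margin loss of one example\\
$\mathcal R$, $\wR$ & the expectation and the sample mean of $\ell$\\
\hline\hline
\end{tabular}
\end{table}

\section{Correlated Logistic Model}
The model, the estimator and the loss are those of \cite{li}. An example is a pair $z=(\x,\y)$ with $\x\in\mathbb R^D$, $\|\x\|\le1$ and $\y\in\{-1,1\}^m$.

\subsection{Scores and Margins}
The parameter $\Theta$ consists of vectors $\beta_1,\dots,\beta_m\in\mathbb R^D$ and scalars $\alpha_{ij}=\alpha_{ji}$, one for each pair $i<j$. It defines
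\[
p(\y|\x;\Theta)\propto\exp\Big\{\sum_i y_i\beta_i^T\x+\sum_{i<j}\alpha_{ij}y_iy_j\Big\}.
\]
Flipping the labels in a set $S\subseteq\{1,\dots,m\}$ lowers the exponent by
\begin{equation}\label{eq:g}
g_S(z;\Theta)=2\sum_{i\in S}y_i\beta_i^T\x+2\sum_{i\in S,\ j\notin S}\alpha_{ij}y_iy_j ,
\end{equation}
which is linear in $\Theta$. The margin of $\y$ over its best competitor, and the loss at level $\gamma>0$, are
\begin{equation}\label{eq:loss}
f(z;\Theta)=\min_{S\ne\emptyset}g_S(z;\Theta),\qquad
\ell(z;\Theta)=\min\big\{1,\max\{0,\,1-f(z;\Theta)/\gamma\}\big\}.
\end{equation}
For a sample $\mathcal D=(z^{(1)},\dots,z^{(n)})$, let $\wR(\Theta)=\frac1n\sum_l\ell(z^{(l)};\Theta)$, and let $\mathcal R(\Theta)=\E_z\,\ell(z;\Theta)$.

\subsection{Pseudo Likelihood with Elastic Net Regularization}
Given $\x$ and the other labels, the probability of $y_i$ is $1/(1+e^{-g_{\{i\}}})$. The negative log pseudo likelihood of one example is therefore the convex function
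\[
L(z;\Theta)=\sum_{i=1}^m\log\big(1+e^{-g_{\{i\}}(z;\Theta)}\big).
\]
With $\rho_i=1/(1+e^{g_{\{i\}}})\in(0,1)$, its derivatives are
\begin{equation}\label{eq:grad}
\nabla_{\beta_i}L=-2\rho_iy_i\x,\qquad \partial_{\alpha_{ij}}L=-2(\rho_i+\rho_j)y_iy_j .
\end{equation}
For $\lambda_1,\lambda_2>0$, define a Euclidean norm by
\[
\|\Theta\|_\lambda^2=\lambda_1\sum_i\|\beta_i\|^2+\lambda_2\sum_{i<j}\alpha_{ij}^2 .
\]
For $\epsilon\ge0$, the learned parameter $\wT$ minimizes
\begin{equation}\label{eq:F}
F(\Theta)=\frac1n\sum_{l=1}^nL(z^{(l)};\Theta)+\|\Theta\|_\lambda^2
+\epsilon\Big(\lambda_1\sum_i\|\beta_i\|_1+\lambda_2\sum_{i<j}|\alpha_{ij}|\Big).
\end{equation}
Since $F-\|\cdot\|_\lambda^2$ is convex and nonnegative, the minimizer exists and is unique.

\section{Generalization Analysis}
We first bound the effect of one training example on the loss, and then apply concentration. Both steps are governed by $\kappa=GH$, where $G,H>0$ are given by
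\[
G^2=\frac{4m}{\lambda_1}+\frac{8m(m-1)}{\lambda_2},\qquad
H^2=\max_{1\le r\le m}\left(\frac{4r}{\lambda_1}+\frac{4r(m-r)}{\lambda_2}\right).
\]

\subsection{The Stability of MPLE}
\begin{mytheorem}\label{thm:stab}
For any two samples $\mathcal D$ and $\mathcal D^k$ that differ only in the $k$-th example, and any example $z$,
\[
|\ell(z;\wT)-\ell(z;\wT^k)|\le\frac{\kappa}{\gamma n}.
\]
\end{mytheorem}

\begin{proof}
Lipschitz constants refer to $\|\cdot\|_\lambda$. By Cauchy--Schwarz, a linear form $\sum_iv_i^T\beta_i+\sum_{i<j}w_{ij}\alpha_{ij}$ has Lipschitz constant $(\sum_i\|v_i\|^2/\lambda_1+\sum_{i<j}w_{ij}^2/\lambda_2)^{1/2}$. In (\ref{eq:grad}) we have $\|v_i\|\le2$ and $|w_{ij}|\le4$, so $L(z;\cdot)$ is $G$-Lipschitz. In (\ref{eq:g}) with $|S|=r$, at most $r$ of the $v_i$ and $r(m-r)$ of the $w_{ij}$ are nonzero, each of size at most $2$. Thus every $g_S$ is $H$-Lipschitz. Minima and maxima preserve a common Lipschitz constant, so $\ell(z;\cdot)$ is $(H/\gamma)$-Lipschitz.

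Let $d=\|\wT^k-\wT\|_\lambda$. As $F-\|\cdot\|_\lambda^2$ is convex, for $0<t<1$ we have
\[
F(\wT)\le F\big((1-t)\wT+t\wT^k\big)\le(1-t)F(\wT)+tF(\wT^k)-t(1-t)d^2 .
\]
Subtracting $F(\wT)$, dividing by $t$ and letting $t\to0$ gives $d^2\le F(\wT^k)-F(\wT)$. By symmetry, $d^2\le F^k(\wT)-F^k(\wT^k)$. The function $n(F-F^k)$ is a difference of two $G$-Lipschitz functions, so adding the two inequalities yields
\[
2d^2\le(F-F^k)(\wT^k)-(F-F^k)(\wT)\le 2Gd/n .
\]
Hence $d\le G/n$, and the loss changes by at most $GH/(\gamma n)$.
\end{proof}

\subsection{Generalization Bound}
The only outside result we need is McDiarmid's inequality \cite{mcd}: if a function $\Phi$ of $n$ independent variables changes by at most $\tau$ when any one variable is changed, then $\Phi\le\E\Phi+\tau\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{mytheorem}\label{thm:gen}
Let $\mathcal D$ be drawn i.i.d.\ from any distribution, and let $\lambda_1,\lambda_2,\gamma>0$, $\epsilon\ge0$ and $\delta\in(0,1)$. Then $\E[\mathcal R(\wT)-\wR(\wT)]\le\kappa/(\gamma n)$, and with probability at least $1-\delta$,
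\begin{equation}\label{eq:bound}
\mathcal R(\wT)\le\wR(\wT)+\frac{\kappa}{\gamma n}+\left(\frac{2\kappa}{\gamma}+1\right)\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
Moreover, $\kappa\le4m^2/\lambda$ for all $m$, and $\kappa<32/\lambda$ for $m\le3$. In particular, (\ref{eq:claim}) is true for $m\le3$.
\end{mytheorem}

\begin{proof}
Put $\sigma=\kappa/(\gamma n)$ and $\Phi=\mathcal R(\wT)-\wR(\wT)$. Form $\mathcal D^k$ with a fresh independent example. Then $\mathcal D^k$ has the law of $\mathcal D$ and is independent of $z^{(k)}$, so Theorem \ref{thm:stab} gives
\[
\E\,\mathcal R(\wT)=\E\,\ell(z^{(k)};\wT^k)\le\E\,\ell(z^{(k)};\wT)+\sigma .
\]
Averaging over $k$ shows that $\E\Phi\le\sigma$. Replacing one example changes $\mathcal R(\wT)$ by at most $\sigma$ and, since $0\le\ell\le1$, changes $\wR(\wT)$ by at most $\sigma+1/n$. McDiarmid's inequality with $\tau=2\sigma+1/n$ gives (\ref{eq:bound}).

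Finally, $4r+4r(m-r)=4r(m+1-r)\le(m+1)^2$, whence
\[
\lambda^2\kappa^2\le(m+1)^2(8m^2-4m)=16m^4-4m(m-1)^2(2m+1).
\]
This is at most $16m^4$ for all $m$, and at most $960<32^2$ for $m\le3$.
\end{proof}

A bound free of $m$ can be recovered by changing the loss and scaling the correlation penalty. Following \cite{taskar,cortes}, we ask for a margin of $\gamma$ per flipped label:
\[
\ell_{\rm Ham}(z;\Theta)=\min\Big\{1,\ \frac1m\max_{S}\big(|S|-g_S(z;\Theta)/\gamma\big)\Big\}.
\]
The maximum includes $S=\emptyset$, so $0\le\ell_{\rm Ham}\le1$.

\begin{mycorollary}\label{cor:ham}
In the setting of Theorem \ref{thm:gen}, suppose that $\lambda_2\ge m\lambda_1$. Then $\kappa\le8m/\lambda$. If $\widehat\y(\x)$ maximizes $p(\cdot|\x;\wT)$, then with probability at least $1-\delta$,
\[
\E_z\,\frac{|\{i:\widehat y_i(\x)\ne y_i\}|}{m}\le\frac1n\sum_{l=1}^n\ell_{\rm Ham}(z^{(l)};\wT)+B(8/\lambda).
\]
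\end{mycorollary}

\begin{proof}
Here $\lambda=\lambda_1$, $G^2\le12m/\lambda$ and $H^2\le5m/\lambda$, so $\kappa\le8m/\lambda$. The set $S$ of wrongly predicted labels has $g_S\le0$, and therefore $|S|/m\le\ell_{\rm Ham}$. The proofs above use only the range and the Lipschitz constant of $\ell$. As $\ell_{\rm Ham}$ is $H/(\gamma m)$-Lipschitz, (\ref{eq:bound}) holds for it with $\kappa/m$ in place of $\kappa$.
\end{proof}

\begin{myremark}
We have kept the form (\ref{eq:B}) for comparison with \cite{li}. Bousquet, Klochkov and Zhivotovskiy \cite{bkz} show that, for a loss in $[0,1]$ with replace-one stability $\sigma$, and for $n\ge3$ and $\delta\le1/e$, the gap is $\mathcal O\big(\sigma\log n\log(1/\delta)+\sqrt{\log(1/\delta)/n}\big)$ with probability at least $1-\delta$. Together with Theorem \ref{thm:stab}, this confines the dependence on $m$ to a term of order $(\log n)/n$.
\end{myremark}

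\section{Toy Examples}

\subsection{No Bound Is Independent of the Number of Labels}
The first example starts from a familiar device in lower bounds, orthogonal inputs with random labels, and repeats the label $m$ times. Let $J$ be uniform on $\{1,\dots,D\}$, let $s$ be an independent uniform sign, and set
\begin{equation}\label{eq:dist}
\x=\mathbf e_J,\qquad\y=(s,\dots,s),
\end{equation}
where $\mathbf e_J$ is a standard basis vector. Each $\beta_i$ retains only a trace of order $1/n$ of each training example. The learned correlations, however, make the labels move together, so the $m$ traces add up in the margin.

\begin{mytheorem}\label{thm:counter}
Fix $n\ge1$, $\lambda_1,\lambda_2,\gamma>0$, $\eta\in(0,1)$ and $D\ge n^2/\eta$. For every sufficiently large $m$ there is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$ and i.i.d.\ data from (\ref{eq:dist}), with probability at least $1-\eta$,
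\[
\wR(\wT)=0\qquad\text{and}\qquad\mathcal R(\wT)\ge1-\eta .
\]
\end{mytheorem}

\begin{proof}
The training indices $J_1,\dots,J_n$ are distinct with probability at least $1-n^2/D\ge1-\eta$. On this event we compute $\wT$ exactly. Let $u$ be the solution of
\begin{equation}\label{eq:u}
u+m\epsilon=\frac{c}{1+e^u},\qquad\text{where}\quad c=\frac{2}{\lambda_1n}+\frac{4(m-1)}{\lambda_2}.
\end{equation}
The map $u\mapsto u-c/(1+e^u)$ is an increasing homeomorphism of $\mathbb R$, so $u$ exists, is unique, and is continuous in $\epsilon$. Define
\[
\rho=\frac1{1+e^u},\qquad b=\frac{\rho}{\lambda_1n}-\frac\epsilon2,\qquad a=\frac{2\rho}{\lambda_2}-\frac\epsilon2 .
\]
Then (\ref{eq:u}) says that $2b+2(m-1)a=u$.

At $\epsilon=0$ we have $a,b>0$, $u(1+e^u)=c$ and $2mb=\frac{2m}{\lambda_1nc}\,u$. As $m\to\infty$, we have $c\to\infty$, hence $u\to\infty$, while $\frac{2m}{\lambda_1nc}\to\frac{\lambda_2}{2\lambda_1n}>0$. So for every large $m$,
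\begin{equation}\label{eq:open}
a>0,\qquad b>0,\qquad\min\{u,2mb\}>\gamma .
\end{equation}
By continuity, (\ref{eq:open}) persists on an interval $0\le\epsilon\le\epsilon_0$.

Let $s_1,\dots,s_n$ be the training signs, and consider the parameter
\[
\beta_i=b\sum_{l=1}^ns_l\,\mathbf e_{J_l}\quad\text{for all }i,\qquad\alpha_{ij}=a\quad\text{for all }i<j .
\]
On each training example, (\ref{eq:g}) becomes
\begin{equation}\label{eq:gr}
g_S=2rb+2r(m-r)a,\qquad r=|S| .
\end{equation}
In particular, $g_{\{i\}}=u$ and $\rho_i=\rho$. By (\ref{eq:grad}), the derivatives of $F$ in coordinate $J_l$ of $\beta_i$ and in $\alpha_{ij}$ are
\[
s_l\big(-2\rho/n+\lambda_1(2b+\epsilon)\big)=0\qquad\text{and}\qquad-4\rho+\lambda_2(2a+\epsilon)=0 .
\]
In every other coordinate, both the parameter and the derivative of the smooth part of $F$ vanish. Thus $0$ is a subgradient of $F$, and this parameter is $\wT$.

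The expression (\ref{eq:gr}) is concave in $r$, so its minimum over $1\le r\le m$ is attained at an endpoint. Every training margin is therefore $\min\{u,2mb\}$, and $\wR(\wT)=0$. If a test index $J$ is not among $J_1,\dots,J_n$, then $\beta_i^T\x=0$ for all $i$. Flipping all the labels gives $g_S=0$, so $f\le0$ and $\ell=1$. Hence $\mathcal R(\wT)\ge1-n/D\ge1-\eta$.
\end{proof}

To contradict (\ref{eq:claim}), fix any $\lambda_1,\lambda_2,\gamma,\delta$. Choose $n$ with $B(32/\lambda)<1/2$, and then $\eta<\min\{1/2,1-\delta\}$. For large $m$, the inequality in (\ref{eq:claim}) holds with probability at most $\eta<1-\delta$. The same reasoning excludes every bound that depends only on $n,\lambda_1,\lambda_2,\gamma,\delta$ and tends to $0$ as $n\to\infty$.

\begin{myremark}\label{rem:num}
For $\epsilon=0$ the computation of $\wT$ is valid for every $m$. If also $\lambda_2=2n\lambda_1$, then $a=b$, and the training margin is the solution $u$ of $u(1+e^u)=2m/(\lambda_1n)$. For a numerical instance, take
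\[
n=10^4,\qquad\lambda_1=\gamma=1,\qquad m=\lambda_2=2\cdot10^4,\qquad D=10^{10}.
\]
Then $u(1+e^u)=4>1+e$, so $u>\gamma$, and the gap is at least $0.99$ with probability at least $0.99$. According to (\ref{eq:claim}), it should be below $0.8$ with probability at least $0.95$.
\end{myremark}

\begin{myremark}
At a given $m$, no constant $C<m$ can take the place of $32$ in (\ref{eq:claim}). Indeed, take $\epsilon=0$, $n=m$, $\lambda_1=2/(\gamma(1+e^\gamma))$ and $\lambda_2=2n\lambda_1$. By Remark \ref{rem:num} the training margin is $\gamma$, so the conclusion of Theorem \ref{thm:counter} holds. The first term of $B(C/\lambda)$ is $C(1+e^\gamma)/(2m)$, which is below $1$ for small $\gamma$. Choosing $\delta$ close to $1$ makes $B(C/\lambda)<1$, and a small $\eta$ then gives a contradiction. Thus (\ref{eq:claim}) fails at every $m\ge33$. As $\lambda_2\ge m\lambda_1$ here, the bound $B(8m/\lambda)$ given by Theorem \ref{thm:gen} and Corollary \ref{cor:ham} in that range has the best possible constant up to a factor of $8$.
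\end{myremark}

\subsection{The Quadratic Order Is Attained}
The second example has a constant input and two label vectors. Let $m=2h$ with $h\ge2$, let $D=1$ and $\x=1$, and let $s$ be a uniform sign. The first $h$ labels equal $1$ and the last $h$ labels equal $s$.

\begin{mytheorem}\label{thm:sharp}
For this distribution, let $n\ge(m+1)^2$, $\epsilon=0$, $\lambda_1=\lambda_2=\lambda$ and $\gamma=h/\lambda$. For all sufficiently large $\lambda$,
\[
\E\big[\mathcal R(\wT)-\wR(\wT)\big]\ge\frac{m^2}{8\gamma\lambda n}.
\]
\end{mytheorem}

\begin{proof}
Fix a sample, and let $t$ be the mean of its $n$ signs. Stationarity gives $2\lambda\wT=-\frac1n\sum_l\nabla L(z^{(l)};\wT)$. The right side is bounded, so $\wT\to0$ and all $\rho_i\to1/2$ as $\lambda\to\infty$. By (\ref{eq:grad}), $\lambda\wT$ converges to the parameter $\Theta^*$ with $\beta_i=1/2$ on the first block, $\beta_i=t/2$ on the second, $\alpha_{ij}=1$ within blocks, and $\alpha_{ij}=t$ between blocks. By homogeneity, $f(z;\wT)/\gamma\to f(z;\Theta^*)/h$.

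If $z$ has sign $s$, and $S$ contains $p$ labels of the first block and $q$ of the second, then
\[
g_S(z;\Theta^*)=p+2p(h-p)+2q(h-q)+st\big[q+2p(h-q)+2q(h-p)\big].
\]
For $(p,q)=(0,h)$ this equals $st\,h(m+1)$, so the limiting loss is $1$ when $st\le0$. When $st>0$, every other nonempty $S$ has $g_S\ge h$: either $p=h$, or one of $p,q$ lies strictly between $0$ and $h$ and contributes at least $2(h-1)\ge h$. The limiting loss is then $1-\min\{1,(m+1)|t|\}$.

For $t\ne0$, the sign of $t$ has sample frequency $(1+|t|)/2$ and probability $1/2$. Writing $w=\sqrt n\,|t|$ and using $\sqrt n\ge m+1$, we obtain for every $t$
\[
\lim_{\lambda\to\infty}\big[\mathcal R(\wT)-\wR(\wT)\big]=\frac{|t|}2\min\{1,(m+1)|t|\}\ge\frac{m+1}{2n}\min\{w,w^2\}.
\]
Since $w-w^3/6\le1$ for $w\ge0$, we have $\min\{w,w^2\}\ge w^2-w^4/6$. Also $\E w^2=1$ and $\E w^4=3-2/n\le3$. There are finitely many samples, so the expected gap converges to a limit of at least $(m+1)/(4n)$. This exceeds $m/(4n)=m^2/(8\gamma\lambda n)$.
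\end{proof}

\begin{myremark}
The expected gap never exceeds the stability constant, as the proof of Theorem \ref{thm:gen} shows. Our bound $4m^2/(\gamma\lambda n)$ on both quantities is therefore optimal up to a factor of $32$ for even $m\ge4$. Taking $m=18$ also refutes the stability constant $32/(\gamma\lambda n)$ in Theorem 2 of \cite{li}. It refutes Theorem 1 of \cite{li} as well, since that theorem implies the same constant through (\ref{eq:g}).
\end{myremark}

\section{Conclusion}
The generalization bound stated for CorrLog in \cite{li} is false, because correlations can add $m$ small effects of one training example into a large margin. One stability estimate in the norm of the regularizer proves the bound with $4m^2$ in place of $32$, and this order is optimal for the stability and the expected gap. For the high-probability form we have only located the best constant between $m$ and $4m^2$, and we have not decided (\ref{eq:claim}) for $4\le m\le32$. Our counterexample uses zero or small $\epsilon$. This suffices against (\ref{eq:claim}), which is asserted for all $\epsilon\ge0$, but it does not exclude a bound free of $m$ at a fixed $\epsilon>0$. The algorithms and experiments of \cite{li} do not rely on the bound.

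\end{document}
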